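\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\K{{\mathcal K}}
\def\OO{{\mathcal O}}
\def\PP{{\mathcal P}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\g{{\mathfrak g}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\e{{\bf e}}
\def\1{{\bf 1}}
\def\ep{\epsilon}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\supp}{supp}

\title{\bf Singular Values Determine a Generic Third Order Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix is determined by its singular values up to orthogonal transformations. We prove the same for almost every real $n\times n\times n$ tensor with $n\ge 6$, up to a permutation of its three indices. Such a tensor has exponentially many complex singular values, and its equivalence class depends on $D=n^3-3n(n-1)/2$ parameters. We show that for $n\ge 18$, any $D+2$ of the singular values already determine the tensor, while fewer than $D$ real ones never do. With probability tending to one, a Gaussian tensor is determined by its $D+2$ largest real singular values. We also show that a generic biquadratic form in two groups of at least five variables is determined by its M-eigenvalues. Hence, if the third dimension of a generic tensor is large, its singular values determine precisely the biquadratic form of its contraction, and they need not determine its nuclear norm.
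\end{abstract}

\section{Introduction}

The spectral norm and the nuclear norm of a tensor do not change when an orthogonal matrix acts on each index. For a matrix, every quantity with this invariance is a function of the singular values, because the singular values determine the matrix up to such transformations. Lim \cite{Lim05} defined singular values of tensors. Qi and Hu \cite{QH19} showed that the nonzero singular values of a third order tensor are the square roots of the nonzero M-eigenvalues of its contraction with itself. This gave them an equality for the spectral norm, which is the largest real singular value, but only inequalities for the nuclear norm. What do the other singular values say about the tensor? Do they determine it, and how many of them are needed? In this paper we answer these questions for generic tensors in a wide range of dimensions.

Unless they are called real, singular values are taken in the complex field. Friedland and Ottaviani \cite{FO14} counted them. Draisma, Ottaviani and Tocino \cite{DOT18} found the linear span of the singular vector tuples of a generic tensor whose dimensions satisfy a triangle inequality. Their theorem implies that the singular values determine such a tensor locally, up to orthogonal transformations. Turatti \cite{Tu22} showed that the singular \emph{vectors} determine it up to a scalar. The singular values of the matrix flattenings do not determine a tensor \cite{Se18}. We know of no published global result which uses only singular values in the sense of Lim.

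In the next section, we observe that the singular values of a generic tensor determine the linear relations among its singular vector tuples. In Section 3, we prove two theorems on polynomials which vanish at these tuples. In Section 4, we recover the tensor from the relations (Theorem \ref{t-all}). This works for $d_1\times d_2\times d_3$ tensors with $d_1\le d_2\le d_3\le d_1+d_2-6$, for tensors of higher order, and for biquadratic forms. The plan of recovering an object from first order data comes from Donagi's generic Torelli theorem \cite{Do83}.

In Section 5, we prove our main result, Theorem \ref{t-few}. For $n\ge 18$, any $D+2$ singular values determine a generic $n\times n\times n$ tensor, where $D$ is the number of parameters. This count is optimal up to the additive constant $2$.

In Section 6, we show that a Gaussian tensor has exponentially many real singular values with high probability, so that the largest $D+2$ of them determine it.

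In Section 7, we return to the nuclear norm, and give a converse of the theorem of Qi and Hu for tensors with a large third dimension. Section 8 lists what remains open.

\section{Singular Values and M-Eigenvalues}

We treat singular values and M-eigenvalues together. Let $\x_i$ be a vector of $d_i$ variables, for $i=1,\dots,s$. Let $S$ be the complex polynomial ring in all of them, and $S_\e$ the space of forms of multidegree $\e$. Write $\ep_i$ for the unit multidegrees and $\1$ for their sum. Put
$$q_i=\x_i^\top\x_i,\qquad n_i=d_i-1,\qquad m=n_1+\dots+n_s,\qquad V=S_{\omega\1}.$$
In Sections 2--4 we assume one of the following two cases.
\begin{itemize}
\item[(T)] $\omega=1$, $s\ge3$, and $n_i\ge5$, $m\ge 2n_i+5$ for all $i$.
\item[(B)] $\omega=2$, $s=2$, and $d_1,d_2\ge5$.
\end{itemize}
In case (T), $V$ is the space of tensors of order $s$, identified with their multilinear forms. For $s=3$ and $d_1\le d_2\le d_3$, the condition reads $d_3\le d_1+d_2-6$. In case (B), $V$ is the space of biquadratic forms.

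\begin{definition}
A number $\sigma\in\C$ is a critical value of $f\in V$, with critical point $p=(\x_1,\dots,\x_s)$, if
\begin{equation}\label{crit}
\nabla_i f(p)=\omega\sigma\x_i,\qquad \x_i^\top\x_i=1,\qquad i=1,\dots,s,
\end{equation}
where $\nabla_i$ is the gradient in $\x_i$. Critical values are called singular values if $\omega=1$, and M-eigenvalues if $\omega=2$.
\end{definition}

Then $\sigma=f(p)$. A \emph{real} singular value is one with a real critical point. Singular values occur in pairs $\pm\sigma$, and we count each pair once.

\begin{definition}
Two elements of $V$ are equivalent if one is obtained from the other by orthogonal substitutions in the $\x_i$ and a permutation of vectors $\x_i$ of equal dimension. An element of $V$ is generic if its coefficients are algebraically independent over $\Q$.
\end{definition}

Almost every real element is generic, and any two generic elements are conjugate under an automorphism of $\C$. We allow complex orthogonal matrices. If two real elements are equivalent, then real orthogonal matrices suffice, since polynomial invariants separate the real orbits of a compact group.

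Let $\g=\bigoplus\mathfrak{so}(d_i)$ act on $S$ by derivations. For generic $f$, put $D=\dim V-\dim\g f$. By \cite[Theorem 1.1]{DOT18}, $D=\dim V-\sum\binom{d_i}{2}$. Let $I$ be the ideal generated by $\g f$, that is, by the $2\times2$ minors of the matrices $(\x_i,\nabla_if)$. Let $Z$ be its zero scheme in $\mathbb P=\mathbb P^{n_1}\times\dots\times\mathbb P^{n_s}$. The next fact is known \cite{FO14,DOT18}.

\begin{proposition}\label{p-Z}
Let $f$ be generic. Then $f$ has no zero on $Z$, and $Z$ is finite and reduced. Its points are the images of the critical points of $f$.
\end{proposition}
{\bf Proof} The product of the complex orthogonal groups has finitely many orbits on $\mathbb P$, according to which $q_i$ vanish. A zero of $f$ on $Z$ is a singular point of the hypersurface $f=0$ in one of these orbits. By Bertini's theorem there is none. At a point of $Z$ we have $\nabla_if=\lambda_i\x_i$ and $\omega f=\lambda_iq_i$. So no $q_i$ vanishes, and the point can be scaled to satisfy (\ref{crit}). If no $q_i$ vanishes at $p$, then $p\in Z$ imposes $m$ independent linear conditions on $f$. These pairs $(f,p)$ thus form a smooth variety of dimension $\dim V$, and generic smoothness finishes the proof.
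\qed

Let $N$ be the number of points of $Z$ for generic $f$. Now let $f\in V$ be arbitrary, and let $\partial$ be a derivation of the field $\C$. Write $\partial f$ for the result of applying $\partial$ to the coefficients of $f$. At a critical point, $\x_i^\top\partial\x_i=0$. So $\sigma=f(p)$ and (\ref{crit}) give
\begin{equation}\label{der}
\partial\sigma=(\partial f)(p).
\end{equation}
If $f$ is generic, then $\partial f$ runs through $V$. This proves the following.

\begin{proposition}\label{p-H}
Let $f$ be generic, with critical points $p_1,\dots,p_k$ and corresponding values $\sigma_1,\dots,\sigma_k$. Then
$$\{(h(p_1),\dots,h(p_k)):h\in V\}=\{(\partial\sigma_1,\dots,\partial\sigma_k):\partial\ \text{a derivation of }\C\}.$$
This space depends only on the numbers $\sigma_a$, and its dimension is their transcendence degree over $\Q$. In particular, different points of $Z$ have different values of $\sigma^2$.
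\end{proposition}

The next proposition allows us to compare a generic tensor with an arbitrary real one.

\begin{proposition}\label{p-gen}
If a real $f'\in V$ has $D$ algebraically independent critical values, then it is equivalent to a generic element.
\end{proposition}
{\bf Proof} Let $G=\prod SO(d_i,\mathbb R)$, and take $g\in G$ outside all proper subvarieties defined over $\Q(f')$. Suppose that $gf'$ is not generic. Then a nonzero rational polynomial $P$ vanishes on $Gf'$. The average of $P^2$ over $G$ is a nonzero invariant with rational coefficients which vanishes at $f'$.

Let $\pi$ be a finite list of generators of the ring of invariants over $\Q$. This ring has dimension at most $D$, since the differentials of invariants at $f$ annihilate $\g f$. So $\Q(\pi(f'))$ has transcendence degree less than $D$. The real fiber of $\pi$ through $f'$ is $Gf'$. By Tarski's transfer principle, it contains an element $f''$ which is algebraic over $\Q(\pi(f'))$. By (\ref{der}), the critical values of $f''$ are algebraic over this field too. They are also the critical values of $f'$, a contradiction.
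\qed

\section{Forms Vanishing at the Critical Points}

In this section $f$ is generic. We use the K\"unneth formula and two classical results. By Bott's formula, $H^h(\mathbb P^n,\Omega^r(t))\ne0$ only if
$$h=0,\ t>r;\qquad\text{or}\quad h=r,\ t=0;\qquad\text{or}\quad h=n,\ t<r-n.$$
By Snow's theorem \cite{Sn86}, the same holds on a smooth quadric of dimension $n\ge3$, with the additional possibility $h=n-r$, $t=2r-n$.

The case $\e=\omega\1$ of the first theorem is in \cite{DOT18}, and we follow the method used there.

\begin{theorem}\label{t-ideal}
Let $\e$ be $\omega\1$, $(\omega+2)\1$, or one of the $4\ep_i$. Then every form in $S_\e$ which vanishes on $Z$ lies in $I$. If $\e=4\ep_i$, such a form is zero.
\end{theorem}
{\bf Proof} The sections of $\Omega_{\mathbb P^{n_i}}(2)$ and of its twists are the vectors of forms $\xi_i$ with $\xi_i^\top\x_i=0$. They are generated by $\mathfrak{so}(d_i)$. The bundle $\mathcal F=\bigoplus_i\Omega_{\mathbb P^{n_i}}(2\ep_i-\omega\1)$ has rank $m$, and $\xi\mapsto\sum\xi_i^\top\nabla_if$ maps it onto the ideal sheaf of $Z$. By the Koszul resolution, it suffices to show that $H^{k-1}(\Lambda^k\mathcal F\otimes\OO(\e))=0$ for $k\ge2$.

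This bundle is a sum of external products of the bundles $\Omega^{r_i}(2r_i+e_i-\omega k)$ with $\sum r_i=k$. Suppose that these factors have nonzero cohomology in degrees $h_i$ with $\sum h_i=k-1$. Each factor has one of three types:
\begin{itemize}
\item[(a)] $h_i=0$ and $r_i>\omega k-e_i$;
\item[(b)] $h_i=r_i$ and $2r_i=\omega k-e_i$;
\item[(c)] $h_i=n_i$ and $\omega k>n_i+e_i+r_i$.
\end{itemize}
Since $\sum h_l<\sum r_l$, some factor $i$ has type (a) and $r_i\ge1$. Then $e_i>0$, so the other entries of $\e$ have a common value $e$.

Consider case (T). We have $\sum_{l\ne i}r_l\le e_i-1\le3$. Suppose that no factor has type (c). Then $r_i=1$ and $k\le e_i$. If $e=e_i$, all $h_l$ are zero. If $e=0$, then $r_l=k/2$ for all $l\ne i$, and $\sum r_l>k$. Both are impossible. So some factor has type (c), and $k-e\ge6$. Now no $l\ne i$ has type (a). A factor of type (b) would force $r_l=3$, $e=0$, $k=6$ and $\sum h_l\ge8$. Hence all $l\ne i$ have type (c). This gives $n_i\ge r_i\ge k-3=m-n_i-2$, contrary to (T).

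In case (B), we have $k\ge r_i>2k-4$, so $k\le3$. The other factor has cohomological degree $k-1\in\{1,2\}$. It therefore has type (b), which gives $e=2$ and $r_i=1$. Then $e_i=2$, and (a) fails.

Finally, $I$ contains no nonzero form of degree $4\ep_i$.
\qed

Put $\kappa=q_1\cdots q_s$, $\kappa_j=\kappa/q_j$ and $I^+=I+(f)$. The second theorem allows us to divide by $\kappa$ and $\kappa_j$. Its proof compares the Koszul complex used by Green \cite{Gr85} for Jacobian rings with a logarithmic version of it.

\begin{theorem}\label{t-div}
{\rm (i)} If $g\in V$ and $\kappa g\in I^+$, then $g=\sum_i\xi_i^\top\nabla_if$, where $\xi_i$ has entries in $S_{\ep_i}$.

{\rm (ii)} Let $\e^*=\omega\1+2\ep_j$, $2\ep_j\le\e\le\e^*$ and $g\in S_\e$. If $\kappa_j\,g\,S_{\e^*-\e}\subset I^++(q_j)$, then
$$g\equiv\sum_i\xi_i^\top\nabla_if\pmod{q_j},$$
where $\xi_i$ has entries in $S_{\e+\ep_i-\omega\1}$ and $q_j$ divides $\xi_j^\top\x_j$.
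\end{theorem}
{\bf Proof} In (i), let $Y=\mathbb P$, $\kappa_Y=\kappa$ and $\e=\e^*=\omega\1$. In (ii), let $Y=\{q_j=0\}$ and $\kappa_Y=\kappa_j$. Let the $i$th factor of $Y$ have dimension $n_i'$ and canonical bundle $\OO(-\iota_i)$. Thus $\iota_i=d_i$ for a projective space and $\iota_j=d_j-2$ for the quadric. Put $m'=\dim Y\ge m-1$.

Let $\PP$ be the bundle of differential operators of order at most one on $\OO_Y(\omega\1)$. It is an extension of the tangent bundle $T_Y$ by $\OO_Y$. By the Euler sequences, it is the quotient of the bundle of homogeneous vector fields tangent to the cone over $Y$ by $\OO_Y^{s-1}$. Line bundles on $Y$ have no $H^1$. So the assertion to be proved is that $g|_Y=\xi f$ for a global section $\xi$ of $\PP(\e-\omega\1)$.

Let $\PP'\subset\PP$ be the sheaf of operators whose vector field is tangent to the divisor $\kappa_Y=0$. In local coordinates with $\kappa_Y=t_1\cdots t_c$, it has the basis $1,t_1\partial_1,\dots,t_c\partial_c,\partial_{c+1},\dots,\partial_{m'}$. The identity and the elements of $\g$ are global sections of $\PP'$. By Proposition \ref{p-Z}, the map $\xi\mapsto\xi f$ is surjective on $\PP'$, and hence on $\PP$. It defines two exact Koszul complexes
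$$\K_k=\Lambda^k\PP\otimes\OO(-k\omega\1),\qquad \K'_k=\Lambda^k\PP'\otimes\OO(-k\omega\1),\qquad 0\le k\le m'+1.$$
Composing connecting homomorphisms, we obtain maps
$$\delta:H^0(\OO_Y({\bf t}))\to H^{m'}(\K_{m'+1}({\bf t}))$$
for all twists ${\bf t}$, which commute with multiplication by forms. In the same way $\K'$ gives maps $\delta'$, and these annihilate $I^+$.

The local basis shows that multiplication by $\kappa_Y$ is a map of complexes from $\K$ to $\K'(\deg\kappa_Y)$, and that it is an isomorphism for $k=m'+1$. So $\delta'(\kappa_Yu)=0$ implies $\delta(u)=0$. The hypothesis therefore gives $S_{\e^*-\e}\,\delta(g)=0$.

By Serre duality, $\delta(g)$ is a linear functional on $H^0(\OO_Y({\bf b}-\e))$, where $b_i=\omega(m'+1)-2\iota_i$. We have $b_i\ge3$ in case (T) and $b_i\ge6$ in case (B). Hence ${\bf b}\ge\e^*$, and $S_{\e^*-\e}S_{{\bf b}-\e^*}$ spans this space. Thus $\delta(g)=0$. It follows that $g|_Y$ comes from $H^0(\K_1(\e))$, as required, provided that
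\begin{equation}\label{van}
H^{k-1}(\K_k(\e))=0,\qquad 2\le k\le m'.
\end{equation}

Suppose that (\ref{van}) fails. The bundle $\Lambda^k\PP$ is an extension of $\Lambda^kT_Y$ by $\Lambda^{k-1}T_Y$. So there are $r_i,h_i$ with $\sum r_i\le k$ and $\sum h_i=k-1$, such that
$$\Lambda^{r_i}T\otimes\OO(e_i-\omega k)=\Omega^{n_i'-r_i}(\iota_i+e_i-\omega k)$$
has nonzero cohomology in degree $h_i$ on the $i$th factor. Each factor has one of four types:
\begin{itemize}
\item[(a)] $h_i=0$ and $r_i\ge\omega(k-1)$, weakened to $r_i\ge\omega(k-1)-1$ for the quadric;
\item[(b)] $h_i=n_i'-r_i$ and $d_i\le\omega k\le d_i+\omega$;
\item[(c)] $h_i=n_i'$ and $\omega k>d_i$;
\item[(d)] it is the quadric, $h_j=r_j$ and $\omega k=2r_j+e_j$.
\end{itemize}

Suppose first that only (b) and (c) occur. Then $k-1\ge m'-k$, so $m\le2k$. As $k\le m'$, some factor $i$ has type (b). This gives $m\le2n_i+4$ in case (T) and $m\le n_i+3$ in case (B). Both are false. So (a) or (d) occurs.

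Consider case (T). If $k\le5$, only (a) and (d) occur, and $\sum h_i\le k/2-1$. So $k\ge6$. Suppose that factor $i$ has type (a). Then $\sum_{l\ne i}r_l$ is at most $2$, and at most $1$ unless factor $i$ is the quadric. So all other factors have type (b) or (c). Hence $n_i'+1\ge k-1\ge m'-n_i'-2$, which gives $m\le2n_i+4$, a contradiction. Thus the quadric has type (d), and the other factors have type (b) or (c). If all of them have type (c), then $m-n_j=k-1-r_j=r_j+e_j-1\le n_j+1$. If factor $i$ has type (b), then
$$m-n_j\le(k-1-r_j)+(k-r_j)=k+e_j-1\le n_i+4.$$
Both conclusions contradict (T).

Consider case (B). If $k=2$, only (a) and (d) occur. Then $r_j=1$, and the other factor has $r_i\ge2$, so $\sum r_l>k$. Let $k\ge3$. A projective space cannot have type (a). So the quadric has type (a) or (d), and the other factor has $h_i\ge4-r_i$. Type (a) forces $k=r_j=3$, $r_i=0$ and $h_i=2$. Type (d) forces $r_j\ge k-2$, $r_i\le2$ and $h_i\le1$. Both are impossible. This proves (\ref{van}).
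\qed

\section{Reconstruction}

Let $f$ be generic, and let $\Gamma=(p_1,\dots,p_k)$ be a list of critical points which represent different points of $Z$. We call $\Gamma$ \emph{full} if Theorem \ref{t-ideal} holds with $\Gamma$ in place of $Z$. Assume that $\Gamma$ is full.

Evaluation at $\Gamma$ maps $S$ to the ring $\C^k$, with componentwise multiplication. It sends each $q_i$ to $1$, and $f$ to the invertible element $\sigma=(\sigma_1,\dots,\sigma_k)$. Let $H$, $K$ and $Q_i$ be the images of $V$, $S_{2\cdot\1}$ and $S_{2\ep_i}$. By Proposition \ref{p-H}, $\sigma$ determines $H$. It also determines $K$, which is the span of $H\cdot H$ in case (T), and is $H$ in case (B). We first recover the sum $Q=Q_1+\dots+Q_s$, and then its summands.

\begin{proposition}\label{p-Q}
We have $Q=\{a\in K:\sigma a\in H\}$.
\end{proposition}
{\bf Proof} We have $Q\subset K$, since $q_i=1$ on $\Gamma$. By (\ref{crit}), $\sigma Q$ is the image of the space of forms $\sum\xi_i^\top\nabla_if$ with $\xi_i$ linear in $\x_i$. So $\sigma Q\subset H$.

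Conversely, let $a\in S_{2\cdot\1}$ and $g\in V$ satisfy $\sigma a=g$ on $\Gamma$. Then $\kappa g-fa$ has degree $(\omega+2)\1$ and vanishes on $\Gamma$. So $\kappa g\in I^+$, and Theorem \ref{t-div}(i) shows that the image of $g$ lies in $\sigma Q$.
\qed

Put $\bar Q=Q/\C1$, $\bar Q_i=Q_i/\C1$ and $M=\C^k/(H+\sigma K)$. Multiplication gives a bilinear map $\bar Q\times H\to M$, which is again determined by $\sigma$.

\begin{proposition}\label{p-split}
{\rm (i)} Let $g_j\in S_{\omega\1+2\ep_j}$ for $j=1,\dots,s$, and let $\sum g_j=0$ in $M$. Then for each $j$, we have $\kappa_jg_j\in I^++(q_j)$, and $g_j=0$ in $M$.

{\rm (ii)} Let $a_j\in S_{2\ep_j}$, and let $(\sum a_j)H=0$ in $M$. Then $a_j\in\C q_j$ for each $j$. In particular, $\bar Q=\bigoplus\bar Q_j$ and $\bar Q_j\cong S_{2\ep_j}/\C q_j$.
\end{proposition}
{\bf Proof} (i) For some $h\in V$ and $a\in S_{2\cdot\1}$, the form $\sum\kappa_jg_j-\kappa h-fa$ vanishes on $\Gamma$, and so lies in $I$. Reduction modulo $q_j$ gives the first claim. By Theorem \ref{t-div}(ii) and (\ref{crit}), we have $g_j=\omega\sigma\sum_i\xi_i^\top\x_i$ on $\Gamma$, modulo $H$. Here $\xi_i^\top\x_i\in S_{2\ep_i+2\ep_j}$ for $i\ne j$, and $\xi_j^\top\x_j\in q_jS_{2\ep_j}$. All these forms have their images in $K$.

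(ii) Let $u$ be a coordinate of $\x_j$. By (i), Theorem \ref{t-div}(ii) applies to $a_ju$ with $\e=3\ep_j$. Each multidegree $3\ep_j+\ep_i-\omega\1$ has a negative entry. So all $\xi_i$ vanish, and $q_j$ divides $a_ju$.
\qed

Call a linear map $\eta:\bar Q\to\bar Q$ \emph{compatible} if every relation $\sum a_\alpha h_\alpha=0$ in $M$, with $a_\alpha\in\bar Q$ and $h_\alpha\in H$, implies $\sum\eta(a_\alpha)h_\alpha=0$ in $M$.

\begin{proposition}\label{p-comp}
The compatible maps are exactly those which act as a scalar on each $\bar Q_i$. Hence $\sigma$ determines the spaces $Q_1,\dots,Q_s$ up to their order.
\end{proposition}
{\bf Proof} The projections onto the $\bar Q_i$ are compatible by Proposition \ref{p-split}(i). Conversely, let $\eta$ be compatible, with components $\eta_{ji}:\bar Q_i\to\bar Q_j$. Let $u,v,w$ be coordinates of $\x_i$ with $v\ne w$, and put
$$\phi=\eta_{ji}(uv)\,w-\eta_{ji}(uw)\,v.$$
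This is a form of degree $2\ep_j+\ep_i$, defined modulo $q_j$. For every $t\in S_{\omega\1-\ep_i}$ we have the relation $(uv)(wt)-(uw)(vt)=0$. Apply $\eta$ and Proposition \ref{p-split}(i) to it. This gives $\kappa_j\phi t\in I^++(q_j)$. By Theorem \ref{t-div}(ii),
\begin{equation}\label{phi}
\phi\equiv\sum_l\xi_l^\top\nabla_lf\pmod{q_j},
\end{equation}
where $\xi_l$ has degree $2\ep_j+\ep_i+\ep_l-\omega\1$.

We claim that all $\xi_l$ vanish. Their degrees force this except in two situations, both with $i\ne j$. There we use that the right side of (\ref{phi}) is divisible by $q_j$ when $v=w=0$.

The first situation is case (T) with $s=3$. Here $l$ is the third index, and $\xi_l=L\x_j$ for a matrix $L$. Suppose that $L$ has rank $r\ge1$. For $d_i-2$ slices $F$ of the tensor $f$, the form $\x_j^\top FL\x_j$ is a multiple of $q_j$. This imposes at least $rd_j-\binom r2-1\ge rd_j/2$ linear conditions on each of these slices. By (T),
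$$(d_i-2)d_j/2\ge 2d_j+d_i-6\ge d_j+d_l.$$
The matrices $L$ of rank $r$ depend on only $r(d_j+d_l-r)$ parameters. So $f$ lies in a proper subvariety defined over $\Q$, a contradiction.

The second situation is case (B), with $l=i$ and $\xi_i$ constant. If $\xi_i\ne0$, then $f\mapsto\xi_i^\top\nabla_if$ maps $V$ onto $S_{\ep_i+2\ep_j}$. So we get $(d_i-2)\big(\binom{d_j+1}{2}-1\big)>d_i$ conditions on $f$, with the same contradiction.

Thus $\phi\equiv0$ modulo $q_j$. For $i\ne j$, this gives $\eta_{ji}=0$. For $i=j$, it shows that the rational function $\eta_{ii}(uv)/(uv)$ on the projective quadric $q_i=0$ does not depend on $u$ and $v$. This function is regular on every chart $u\ne0$, so it is constant.
\qed

\begin{theorem}\label{t-core}
Let $f$ and $f'$ be generic. Suppose that they have full lists of critical points $(p_a)$ and $(p_a')$ with $f(p_a)=f'(p_a')$ for all $a$. Then $f$ and $f'$ are equivalent.
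\end{theorem}
{\bf Proof} The two lists give the same $H$, $K$, $Q$ and $M$. By Proposition \ref{p-comp}, after a permutation of vectors of equal dimension, they give the same $Q_i$. So there is a linear automorphism $\theta$ of $S_{2\ep_i}$ with $b(p_a')=(\theta b)(p_a)$ for all $b$ and $a$. It fixes $q_i$.

If $\sum b_\alpha c_\alpha=0$ with $b_\alpha,c_\alpha\in S_{2\ep_i}$, then the quartic $\sum(\theta b_\alpha)(\theta c_\alpha)$ vanishes at all $p_a$, and hence is zero. The same holds for $\theta^{-1}$. So the transpose of $\theta$ preserves the Veronese variety, which is cut out by these quadratic relations. Every automorphism of $\mathbb P^{n_i}$ is linear. Hence $\theta b=b\circ g_i$ for a matrix $g_i$, which is orthogonal since $\theta q_i=q_i$. Replacing $f'$ by an equivalent element, we may assume that the vectors of $p_a'$ and $p_a$ agree up to signs.

In case (B), it follows that $f'(p_a)=f(p_a)$ for all $a$. In case (T), there is a vector of signs $\chi$ with $h(p_a')=\chi_ah(p_a)$ for all $h\in V$. Then $\chi H=H$, so $\chi\in\chi K=K$ and $\sigma\chi\in H$. By Proposition \ref{p-Q}, $\chi\in Q$. By Proposition \ref{p-split}(ii), $\chi$ is constant. Since $-f'$ is equivalent to $f'$, we may again assume that $f'(p_a)=f(p_a)$ for all $a$.

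By fullness, the space of elements of $V$ which vanish at all $p_a$ equals both $\g f$ and $\g f'$. So $f'-f\in\g f$. Extend the Frobenius inner product bilinearly to $V$. As $\g$ acts by skew operators, both $f$ and $f'$ are orthogonal to $\g f$. The product is nondegenerate on $\g f$ for real generic $f$, and hence, by conjugation, for every generic $f$. Thus $f'=f$.
\qed

\begin{theorem}\label{t-all}
In case {\rm(T)} or {\rm(B)}, let $f\in V$ be real and generic, and let $f'\in V$ be any real element. If every critical value of $f$ is a critical value of $f'$, then $f$ and $f'$ are equivalent. In particular, for $n\ge6$, almost every real $n\times\dots\times n$ tensor of order at least three is determined up to equivalence by its singular values.
\end{theorem}
{\bf Proof} Choose a critical point of $f$ over each point of $Z$. This list is full, so $\dim H=D$. By Propositions \ref{p-H} and \ref{p-gen}, we may assume that $f'$ is generic. Choose critical points of $f'$ with the same $N$ values. The squares of these values are distinct, so the chosen points represent all $N$ points of the scheme $Z$ of $f'$. Now apply Theorem \ref{t-core}.
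\qed

\begin{corollary}
In case {\rm(T)}, every polynomial on $V$ which is invariant under equivalence is a rational function of the elementary symmetric functions of $\sigma_1^2,\dots,\sigma_N^2$.
\end{corollary}
{\bf Proof} It suffices to treat an invariant $P$ with rational coefficients. Let $f$ be generic. An automorphism of $\C$ which fixes these symmetric functions sends $f$ to a generic tensor with the same singular values. By Theorem \ref{t-core}, it fixes $P(f)$. So $P(f)$ lies in the field which they generate.
\qed

\section{Few Singular Values}

In this section we consider $n\times n\times n$ tensors with $n\ge18$, so that $m=3(n-1)$ and $D=n^3-3n(n-1)/2$. We write critical points as $(\x,\y,\z)$.

For the diagonal tensor $\sum x_iy_iz_i$, the system $\nabla f=(\x,\y,\z)$ has $5^n-1$ nonzero solutions. They are real and nondegenerate, so they persist for nearby real tensors. After scaling they are critical points, and at most four of them lie over one point of $Z$. Hence
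\begin{equation}\label{N}
N\ge(5^n-1)/4\ge5^{n-1}.
\end{equation}

\begin{proposition}\label{p-galois}
Let $f$ be generic. The automorphisms of $\C$ which fix $f$ induce on $Z$ a group containing $\Alt(Z)$. Consequently, any $D$ singular values are algebraically independent, and any $k_0=\binom{n+2}{3}^3$ or more points of $Z$ give a full list.
\end{proposition}
{\bf Proof} Let $p_a=(\x_a,\y_a,\z_a)$, $a=1,\dots,k$, represent different points of $Z$, where $k\le4$. Let $T_a$ be the $m$-dimensional space of tensors
$$u_a\otimes\y_a\otimes\z_a+\x_a\otimes v_a\otimes\z_a+\x_a\otimes\y_a\otimes w_a,\qquad u_a\perp\x_a,\ v_a\perp\y_a,\ w_a\perp\z_a.$$
Apply a derivation $\partial$ to (\ref{crit}). As $Z$ is reduced, the Hessian on the product of spheres is invertible. So $\partial p_a$ and the restriction of $\partial f$ to $T_a$ determine each other linearly. Hence the transcendence degree of $(p_1,\dots,p_k)$ is $\dim(T_1+\dots+T_k)$. Write this number as $km-c$.

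We prove $c=0$ by induction on $k$, the case $k=1$ being clear. By induction, any $k-1$ of the spaces $T_a$ are independent, and so are any $k-1$ of the $\x_a$, of the $\y_a$, or of the $\z_a$. The $k$ matrices $\y_a\otimes\z_a$ are also independent. For $k=2$, this holds because $\y_a$ and $\z_a$ determine $\x_a$ up to a scalar. For $k\ge3$, one isolates any term by a functional annihilating $k-2$ of the other $\y_a$ and a functional annihilating the remaining $\z_a$.

Take a linear relation among $T_1,\dots,T_k$. Contracting its first index with the functionals which annihilate all $\x_a$, we see that $u_k$ lies in the span of the $\x_a$. The same argument applies to $v_k$ and $w_k$. The relation is determined by $(u_k,v_k,w_k)$, so $c\le3(k-1)\le9$. A linear dependence among the $\x_a$, the $\y_a$ or the $\z_a$ would give $c\ge n-k+1>9$. So all three families are independent, and then so are the $T_a$. Thus $c=0$.

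It follows that the $k$ points form a generic point of the $k$-fold product of $\mathbb P$. By transcendence degree, $f$ is a generic point of $(T_1+\dots+T_k)^\perp$ over their field of definition. So any two choices of the $k$ points are conjugate over $\Q(f)$, and the group is $4$-transitive. By the classification of finite simple groups, a $4$-transitive group of degree greater than $24$ contains the alternating group \cite[Section 7.3]{DM96}.

The rank of the evaluation of $S_\e$ at a subset of $Z$ now depends only on the size of the subset. It is therefore the minimum of that size and the rank on $Z$. For $\e=\1$ the latter is $D$, and for the degrees in Theorem \ref{t-ideal} it is at most $k_0$. This gives the last two claims.
\qed

So $k_0$ singular values, about $n^9/216$, determine a generic tensor. To get down to $D+2$, we use a property of permutation groups. Call a group of permutations of a set \emph{giant} if it contains the alternating group. We need three known results.
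\begin{itemize}
\item[(G1)] A simple primitive group of degree at most $2^\ell$, other than an alternating or a Mathieu group, has order at most $2^{\ell(\ell+1)}$ (Mar\'oti \cite{Ma02}).
\item[(G2)] Let $t\ge10$ and $r<t/2$. A subgroup of $\Alt(t)$ of index less than $\binom tr$ lies between the pointwise and the setwise stabilizer of a set with fewer than $r$ elements \cite[Theorem 5.2A]{DM96}.
\item[(G3)] Let a group $G$ of permutations of at most $2^\ell$ points map onto $\Alt(w)$, where $w>\max\{8,\ell+2\}$. Let $U$ be the set of points whose stabilizers also map onto $\Alt(w)$. Then the pointwise stabilizer of $U$ maps onto $\Alt(w)$ (Babai's Unaffected Stabilizer Theorem \cite{Ba16}).
\end{itemize}

\begin{proposition}\label{p-group}
Let $\Pi$ be a group of permutations of a finite set $X$. Let $\mathfrak B$ be an orbit of $t$-element subsets, called blocks, such that the stabilizer of each block is giant on it. Suppose that $|X|+|\mathfrak B|\le2^\ell$ and $t\ge\ell^2$, for an integer $\ell\ge10$. If different blocks always have at most two common points, then they always have at most one.
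\end{proposition}
{\bf Proof} For a normal subgroup $P$ of $\Pi$, the stabilizer $P_B$ of a block $B$ is either trivial or giant on $B$, independently of $B$. Choose a chief factor $P/P'=J^c$ of $\Pi$, with $J$ simple, such that $P_B$ is giant and $P'_B$ is trivial on $B$. For a point or a block $z$, let $\bar P_z$ be the image of $P_z$ in $J^c$. Its index is at most $2^\ell$.

The action on $B$ factors through $\bar P_B$, so $\Alt(t)$ is a section of $J$. If $\bar P_B=J^c$, then $J\cong\Alt(t)$. Otherwise $J$ has a proper subgroup of index at most $2^\ell$. Since $|J|\ge t!/2>2^{\ell(\ell+1)}$, (G1) shows that $J$ is alternating in this case too. So $J=\Alt(t')$ with $t'\ge t$. By conjugation, $\Pi$ acts on the disjoint union of the $c$ underlying sets of size $t'$. Call their elements atoms.

Apply (G2), with $r=\ell+1$, to the intersection of $\bar P_z$ with each factor $J$. Let $\supp z$ be the union of the resulting sets of atoms. Then $\bar P_z$ preserves $\supp z$, and contains its pointwise stabilizer in $J^c$. The bound on the index gives $|\supp z|\le\ell$. Thus $\supp z$ consists of the atoms whose $\bar P_z$-orbit has at most $\ell$ elements, and the map $z\mapsto\supp z$ commutes with $\Pi$.

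For a block $B$, the pointwise stabilizers of $\supp B$ in $\Pi_B$ and in $\bar P_B$ are normal subgroups of index at most $\ell!$. So both are giant on $B$. The second is a product of simple alternating groups. One of them acts as $\Alt(B)$, and the others act trivially. This gives an injection $\alpha_B$ from $B$ to the atoms outside $\supp B$, which commutes with this product. It follows that
\begin{equation}\label{supp}
\supp x\subset\supp B\cup\{\alpha_B(x)\},\qquad x\in B.
\end{equation}

Now suppose that $B\cap B'=\{x,y\}$ with $x\ne y$, and let $b=\alpha_B(y)$. By (\ref{supp}), $b\notin\supp x$. We claim that $b\in\supp x'$ for at most one $x'\in B'$. If $b\notin\supp B'$, this follows from (\ref{supp}). If $b\in\supp B'$, the stabilizer of $b$ in $\Pi_{B'}$ moves $x$ to every $x'\in B'$, so there is no such $x'$.

Choose three points $x_1,x_2,x_3\in B'$ whose supports omit $b$. Choose a set $W\subset\alpha_B(B\setminus\{x\})$ of $\ell+3$ atoms which contains $b$ and avoids these three supports. Let $G$ be the preimage of $\Alt(W)$ in $P$, acting on points and blocks. The stabilizers in $G$ of $B,x_1,x_2,x_3$ each map onto $\Alt(W)$. By (G3), some $g\in G$ fixes all four and moves $b$. Then $gy\in B\setminus\{x,y\}$. But $gB'$ and $B'$ have three common points, so $gB'=B'$. Hence $gy\in B\cap B'$, a contradiction.
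\qed

\begin{theorem}\label{t-few}
Let $n\ge18$, and let $\A$ be a generic real $n\times n\times n$ tensor. Then every real $n\times n\times n$ tensor $\B$ which has $D+2$ singular values in common with $\A$ is equivalent to $\A$. On the other hand, any set of fewer than $D$ real singular values of $\A$ is shared by infinitely many inequivalent real tensors.
\end{theorem}
{\bf Proof} By Propositions \ref{p-galois} and \ref{p-gen}, we may assume that $\B$ is generic. Call the set of the $N$ squared singular values of a generic complex tensor a \emph{spectrum}. Let $k$ be the largest size of the intersection of two different spectra. By Proposition \ref{p-galois} and Theorem \ref{t-core}, we have $k<k_0$, and generic tensors with the same spectrum are equivalent. So it suffices to prove $k\le D+1$.

Suppose that $k\ge D+2$. Take two spectra with $k$ common elements, and let $\Sigma_0$ consist of $k-2$ of these. Let $\mathfrak B$ be the family of sets $\Sigma\setminus\Sigma_0$, where $\Sigma$ runs through the spectra containing $\Sigma_0$. Let $X$ be their union.

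We first bound $|\mathfrak B|$. Fix $D$ elements $\sigma_1^2,\dots,\sigma_D^2$ of $\Sigma_0$. Consider the equations
$$\nabla f(p_a)=\sigma_ap_a,\qquad\x_a^\top\x_a=1,\qquad a=1,\dots,D,$$
in the unknowns $(f,p_1,\dots,p_D)$. They imply (\ref{crit}), as $\sigma_a\ne0$. By B\'ezout's inequality, their solution set has at most $3^{D(3n+1)}$ irreducible components. Near a solution with generic $f$, the $D$ singular values are analytic functions of $f$ with independent differentials. So the solution set is smooth there, of dimension $n^3-D=\dim\g f$. The component through such a solution is thus the closure of its orbit under $SO(n,\C)^3$. A component has only one dense orbit, and so it contributes at most one spectrum. Hence $|\mathfrak B|\le3^{D(3n+1)}$. B\'ezout's inequality also gives $N<3^{3n+1}$, so
$$|X|+|\mathfrak B|\le3^{(D+1)(3n+1)}\le2^\ell,\qquad\ell=5n^4.$$

The automorphisms of $\C$ which fix each element of $\Sigma_0$ induce a group $\Pi$ on $X$. Generic tensors are conjugate. So by Proposition \ref{p-galois}, $\Pi$ is transitive on $\mathfrak B$, and the stabilizer of each block is giant on it. By (\ref{N}), the size of a block is
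$$t=N-k+2>5^{n-1}-k_0\ge25n^8=\ell^2$$
for $n\ge18$. The largest intersection of two different blocks has exactly two points. This contradicts Proposition \ref{p-group}.

Finally, $j<D$ real singular values are real analytic functions near $\A$ with independent differentials. Their level set through $\A$ has dimension $n^3-j$, which exceeds the dimension of every equivalence class.
\qed

\section{Real Singular Values}

The singular values used in \cite{QH19} are real. Theorem \ref{t-few} applies to them whenever there are at least $D+2$. We now show that this is the typical situation.

Let $\A$ be an $n\times n\times n$ tensor with independent Gaussian entries of mean zero and variance $1/n$. Let $\rho$ be the semicircle law on $[-\sqrt8,\sqrt8]$, and put
$$\Theta(E)=\frac32-\frac{E^2}2+3\int\log(E-t)\,d\rho(t),\qquad E\ge\sqrt8.$$
We have $\Theta(\sqrt8)=\frac32\log2-1>0$. Also $\int(E-t)^{-1}d\rho(t)\le1/\sqrt2$, so $\Theta$ decreases. Its unique zero $E_0\approx2.870$ is $\sqrt3$ times the ground state energy of the spherical $3$-spin model \cite{ABC13}. It is known that
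\begin{equation}\label{norm}
\|\A\|\to E_0\quad\text{in probability as }n\to\infty,
\end{equation}
where $\|\A\|$ is the spectral norm. The upper bound is due to Dartois and McKenna \cite{DM24}, and the lower bound to Bates and Sohn \cite[Corollary 2.11]{BS25}.

\begin{theorem}\label{t-real}
There is a constant $c>0$ such that, with probability tending to one, $\A$ has at least $e^{cn}$ positive real singular values. Hence, with probability tending to one, $\A$ is determined up to equivalence, among all real tensors of its size, by its $D+2$ largest real singular values.
\end{theorem}
{\bf Proof} Consider the form $f$ of $\A$ on the product of three real unit spheres. At a fixed point $p$, its Hessian is $W-f(p){\rm Id}$. The value, the gradient and $W$ are independent. The matrix $W$ is symmetric, with three zero diagonal blocks of size $n-1$, and independent entries of variance $1/n$ above them. Its spectral distribution tends to $\rho$, and $\|W\|\to\sqrt8$ by \cite{BvH16}.

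Put $\gamma=(E_0-\sqrt8)/3$. Call $p$ \emph{good} if
$$\|W\|\le\sqrt8+\gamma,\qquad{\rm tr}\,\big((E_0-\gamma){\rm Id}-W\big)^{-1}\le5n/2.$$
Since $3/\sqrt2<5/2$, Gaussian concentration shows that a fixed $p$ is good except with probability $e^{-c_1n}$, for some $c_1>0$ and all large $n$. Concentration for the trace of the Lipschitz function $\log\max\{|E-t|,\gamma\}$ of $W$ gives
$$\big(\mathbb E\det(W-E\,{\rm Id})^2\big)^{1/2}\le\exp\Big(3n\int\log(E-t)\,d\rho(t)+o(n)\Big),$$
uniformly for $|E-E_0|\le\gamma$. The volume of the product of spheres times the density of the gradient at zero is $e^{3n/2+o(n)}$, and $f(p)$ has density $e^{-nE^2/2+o(n)}$ at $E$. Apply the Kac--Rice formula, as in \cite{ABC13}, and the Cauchy--Schwarz inequality. For $0<\beta\le\gamma$, the expected number of critical points which are not good and have $|f-E_0|\le\beta$ is at most
$$\exp\big(n\Theta(E_0-\beta)-c_1n/2+o(n)\big).$$
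Fix $\beta$ so small that this tends to zero.

Let $\mathcal C$ be the set of real critical points with $f\ge E_0-\beta$. By (\ref{norm}), with probability tending to one they are all good. In that case the negative Hessian $R_p$ at each $p\in\mathcal C$ satisfies
\begin{equation}\label{good}
R_p\succeq\gamma\,{\rm Id},\qquad{\rm tr}\,R_p^{-1}\le5n/2.
\end{equation}

Let $f'$ be an independent copy of $f$, and let $\tau<\beta/3$ be a small positive constant. Let $g_p$ be the gradient of $f'$ at $p$ along the spheres. Given $f$ and a point $p$ satisfying (\ref{good}), we have
\begin{equation}\label{pert}
f'(p)\le\tau^2,\qquad g_p^\top R_p^{-1}g_p\le2.6
\end{equation}
except with probability $e^{-2c_2n}$, where $c_2>0$ depends on $\tau$.

Suppose that $|\mathcal C|\le e^{c_2n}$ with a probability which does not tend to zero. Then for infinitely many $n$ there is an outcome in which (\ref{good}) and (\ref{pert}) hold for all $p\in\mathcal C$, and in which the maxima of $f$, $f'$ and $(f+\tau f')/\sqrt{1+\tau^2}$ are $E_0+o(1)$.

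Let $p^*$ maximize $f+\tau f'$. Then $f(p^*)\ge E_0-3\tau$. Let $p\in\mathcal C$ maximize $f$ on the connected component of $\{f\ge E_0-3\tau\}$ which contains $p^*$. The first three derivatives of a trilinear form along unit speed geodesics are bounded by a constant times its spectral norm. So for an absolute constant $C$,
$$f(\exp_pv)\le f(p)-\tfrac12v^\top R_pv+C|v|^3,\qquad f'(\exp_pv)\le f'(p)+g_p^\top v+C|v|^2.$$
For small $\tau$, the first inequality shows that the component does not meet the geodesic sphere $|v|=5\sqrt{\tau/\gamma}$. So $p^*=\exp_pv$ with $|v|=O(\sqrt\tau)$. By (\ref{good}) and (\ref{pert}),
$$\begin{aligned}
(f+\tau f')(p^*)&\le f(p)+\tau^3+\tau g_p^\top v-\tfrac12\big(1-O(\sqrt\tau)\big)v^\top R_pv\\
&\le E_0+1.3\,\tau^2+O(\tau^{5/2})+o(1).
\end{aligned}$$
But the left side is $E_0\sqrt{1+\tau^2}+o(1)$, and $E_0/2>1.4$. This is a contradiction for small $\tau$.

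So $|\mathcal C|>e^{c_2n}$ with probability tending to one. Almost surely $\A$ is generic, and then each positive singular value has exactly four critical points. This proves the first claim. The second follows from Theorem \ref{t-few}.
\qed

\section{Nuclear Norm}

The nuclear norm $\|\A\|_*$ of a real tensor is the least sum of the Frobenius norms of real rank-one terms adding up to $\A$. It is dual to the spectral norm. Equivalent real tensors have the same nuclear norm. So in the situations of Theorems \ref{t-all}, \ref{t-few} and \ref{t-real}, the singular values determine it, as they do for matrices. This changes when one dimension is large.

For a $d_1\times d_2\times d_3$ tensor $\A=(a_{ijk})$, the contraction on the third index has the biquadratic form and the matrix
$$F_\A(\x,\y)=\sum_k\Big(\sum_{i,j}a_{ijk}x_iy_j\Big)^2,\qquad T_\A=\Big(\sum_ka_{ijk}a_{pqk}\Big)_{ij,\,pq}.$$
By \cite[Theorem 2.6]{QH19}, a number $\sigma\ne0$ is a singular value of $\A$ if and only if $\sigma^2$ is an M-eigenvalue of $F_\A$. The proof eliminates $\z$ from (\ref{crit}), and is valid over $\C$. Theorem \ref{t-all} provides a converse.

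\begin{theorem}\label{t-long}
Let $d_1,d_2\ge5$ and $d_3\ge d_1d_2$. Let $\A$ be a generic real $d_1\times d_2\times d_3$ tensor, and $\B$ any real tensor of this size. Then $\A$ and $\B$ have the same nonzero singular values if and only if $F_\A$ and $F_\B$ are equivalent.
\end{theorem}
{\bf Proof} As $d_3\ge d_1d_2$, every positive definite matrix of order $d_1d_2$ has the form $T_\A$. So the map $\A\mapsto F_\A$ is dominant, and it sends generic tensors to generic forms. The M-eigenvalues of $F_\A$ are nonzero by Proposition \ref{p-Z}. Now apply Theorem \ref{t-all} in case (B). The other implication is the theorem of Qi and Hu.
\qed

{\bf Example 1} Consider the bilinear forms
$$a_1=x_1y_1+x_2y_2,\quad a_2=x_1y_2-x_2y_1,\quad a_3=x_1y_1-x_2y_2,\quad a_4=x_1y_2+x_2y_1.$$
Let $\A_0$ and $\B_0$ be the $2\times2\times3$ tensors with slices $(a_1,a_2,a_3)$ and $(\sqrt2a_3,a_4,0)$. Since $a_1^2+a_2^2=a_3^2+a_4^2=(\x^\top\x)(\y^\top\y)$, we have $F_{\A_0}=F_{\B_0}$. The tensor $\A_0$ is the average over $\theta\in[0,2\pi]$ of
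$$(\cos\theta,\sin\theta)\otimes(\cos\theta,-\sin\theta)\otimes(4\cos2\theta,-4\sin2\theta,2).$$
The tensor with slices $(a_3,a_4,0)$ has spectral norm $1$, and its inner product with $\B_0$ is $2+2\sqrt2$. Hence
$$\|\A_0\|_*\le\sqrt{20}<2+2\sqrt2\le\|\B_0\|_*.$$

Pad both tensors with zeros to the size in Theorem \ref{t-long}. Let $\A$ be any tensor for which $T_\A-T_{\A_0}$ is positive definite and small, and choose $\B$ with $T_\B=T_\A-T_{\A_0}+T_{\B_0}$. Then $F_\A=F_\B$. A tensor with matrix $T$ is equivalent to the one with flattening $(T^{1/2},0)$, so its nuclear norm is a continuous function of $T$. Thus $\|\A\|_*<\|\B\|_*$. In these dimensions, the nonzero singular values fail to determine the nuclear norm on a nonempty open set of tensors.
\qed

\section{Final Remarks}

Theorem \ref{t-few} leaves open whether $D+1$ singular values suffice. Proposition \ref{p-group} cannot decide this, as the rows and columns of a square grid show. That theorem and the second claim of Theorem \ref{t-real} depend on the classification of finite simple groups. Theorems \ref{t-all} and \ref{t-long} do not.

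We have not treated $n\times n\times n$ tensors with $n\le5$, or the range $d_1+d_2-6<d_3<d_1d_2$. It is natural to ask whether the conclusion of Theorem \ref{t-long} holds throughout this range when $d_1$ and $d_2$ are large.

Our proofs establish uniqueness. They do not give a numerical method, and the stability of recovering a tensor from its largest singular values remains to be studied.

\begin{thebibliography}{99}

\bibitem{ABC13} A. Auffinger, G. Ben Arous and J. \v Cern\'y, ``Random matrices and complexity of spin glasses'', {\sl Comm. Pure Appl. Math. \bf 66} (2013) 165--201.

\bibitem{Ba16} L. Babai, ``Graph isomorphism in quasipolynomial time'', arXiv:1512.03547; extended abstract in {\sl Proc. 48th ACM STOC} (2016) 684--697.

\bibitem{BvH16} A.S. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries'', {\sl Ann. Probab. \bf 44} (2016) 2479--2506.

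\bibitem{BS25} E. Bates and Y. Sohn, ``Balanced multi-species spin glasses'', arXiv:2507.06522.

\bibitem{DM24} S. Dartois and B. McKenna, ``Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement'', arXiv:2404.03627.

\bibitem{DM96} J.D. Dixon and B. Mortimer, {\sl Permutation Groups}, Springer, New York, 1996.

\bibitem{Do83} R. Donagi, ``Generic Torelli for projective hypersurfaces'', {\sl Compositio Math. \bf 50} (1983) 325--353.

\bibitem{DOT18} J. Draisma, G. Ottaviani and A. Tocino, ``Best rank-$k$ approximations for tensors: generalizing Eckart--Young'', {\sl Res. Math. Sci. \bf 5} (2018), Article 27.

\bibitem{FO14} S. Friedland and G. Ottaviani, ``The number of singular vector tuples and uniqueness of best rank one approximation of tensors'', {\sl Found. Comput. Math. \bf 14} (2014) 1209--1242.

\bibitem{Gr85} M.L. Green, ``The period map for hypersurface sections of high degree of an arbitrary variety'', {\sl Compositio Math. \bf 55} (1985) 135--156.

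\bibitem{Lim05} L.-H. Lim, ``Singular values and eigenvalues of tensors: a variational approach'', {\sl Proc. IEEE CAMSAP} (2005) 129--132.

\bibitem{Ma02} A. Mar\'oti, ``On the orders of primitive groups'', {\sl J. Algebra \bf 258} (2002) 631--640.

\bibitem{QH19} L. Qi and S. Hu, ``Spectral norm and nuclear norm of a third order tensor'', arXiv preprint, September 2019.

\bibitem{Se18} A. Seigal, ``Gram determinants of real binary tensors'', arXiv:1612.04420.

\bibitem{Sn86} D.M. Snow, ``Cohomology of twisted holomorphic forms on Grassmann manifolds and quadric hypersurfaces'', {\sl Math. Ann. \bf 276} (1986) 159--176.

\bibitem{Tu22} E. Turatti, ``On tensors that are determined by their singular tuples'', arXiv:2104.03686.

\end{thebibliography}

\end{document}
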